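# A short proof of the finite length property for Bregman iterative regularization using model functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhang, Wang and Cheng showed that the iterates of their ModelBI algorithm have finite length when a certain surrogate is a Kurdyka-Łojasiewicz function. Their setting includes the model approximation property, a strongly convex kernel with Hessian bounded on bounded sets, a bounded level set, suitable stepsizes, and regularization weights that exceed their limit by a summable amount. We give a short, self-contained proof of this theorem under a subset of its hypotheses. The proof consists of one comparison of function values and one telescoping sum, and it never differentiates the model function. We also recover the accompanying rate estimate. Criticality of the limit is a separate assertion: we prove it for convex models and show that, with the limiting subdifferential, it can fail for nonconvex ones.

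**Keywords:** Bregman iterations, model approximation property, Kurdyka-Łojasiewicz property, finite length, proximal point

## 1. Introduction

Many inverse problems lead to a regularized minimization

$$\min_{x\in\mathbb R^d}\ f(x)+\mu R(x), \tag{$\mathcal P$}$$

with a loss $f$, a convex regularizer $R$ and a weight $\mu>0$.

Bregman iterative regularization [1] and its linearized form [2] decrease $f$ step by step, while $R$ acts through its Bregman distance to the current iterate. Benning et al. [3] and Zhang et al. [4] treated smooth nonconvex losses. Using model functions [5, 6], Yang et al. [7] extended the method to nonsmooth losses and named it ModelBI. Their main result [7, Theorem 4.6] states that $\sum_k\|x^{k+1}-x^k\|<\infty$ if a surrogate $F$ is a Kurdyka-Łojasiewicz (KL) function and the standing assumptions discussed in Section 3 hold.

Their proof, the only one we know of, follows the scheme of [8, 9]. Five lemmas establish descent and convergence of the values of $f$, descent of $F$, a bound on a subgradient of $F$, and the behavior of $F$ on the limit set. A recursion between consecutive step lengths then gives the theorem. An abstract result such as that of Frankel et al. [10] addresses only this last stage, since it takes descent and a subgradient bound as hypotheses. Can the subgradient computation be avoided altogether?

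We show that it can. Evaluate $F$ at $s^k=(x^k,x^k,p^k)$, where $p^k\in\partial R(x^k)$ is the dual iterate, instead of at $(x^k,x^{k-1},p^{k-1})$ as in [7]. Then $F(s^k)=f(x^k)$, so there is only one sequence of values to study. The minimality of $x^{k+1}$ yields

$$F(s^{k+1})\le F(s)+C\|s-s^k\|^2+(\mu^k-\mu)^2\qquad\text{for all } s \text{ near } s^k,$$

where $\mu^k$ is the weight used at step $k$. Thus, up to a small error, a ModelBI step lowers $F$ as much as a local proximal step would. Applying the KL inequality at a proximal point of $s^k$ then bounds $\sqrt{f(x^k)-f(x^{k+1})}$ by telescoping terms and the summable error.

The use of an auxiliary point has clear precedents. Drusvyatskiy et al. [5] showed that a small model decrease certifies a nearly stationary point close to the iterate. Nabou and Necoara [11] used an auxiliary sequence for composite higher-order methods and obtained KL rates for function values. The recent framework of Xu et al. [12] is closest to our Lemma 4.2. It derives finite length from approximate subgradients by passing to nearby points, but it requires a weakly convex potential, which $F$ need not be. Bolte and Pauwels [13] and Lewis and Tian [14] instead apply the KL property to the optimal value of the subproblem, and they need control of how the model varies with its center. Our contribution is the comparison inequality for ModelBI, together with a direct argument that it suffices for any KL function.

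Section 2 recalls the definitions, and Section 3 states the assumptions and the algorithm. Section 4 contains the proof and its consequences. Section 5 illustrates them on phase retrieval, and Section 6 concludes.

## 2. Preliminaries

All norms are Euclidean, and "lsc" means lower semicontinuous. We write $\partial$ for the limiting subdifferential, as in [6, 9]. For convex functions it is the usual subdifferential. The main proof needs only one fact about it in the nonconvex case, Fermat's rule: if $g$ is $C^1$ and $\Phi(u)$ is finite, then

$$u \text{ is a local minimizer of } \Phi+g\quad\Longrightarrow\quad -\nabla g(u)\in\partial\Phi(u). \tag{1}$$

### 2.1. Bregman distance

A proper lsc convex function $h$ is *of Legendre type* if it is differentiable and strictly convex on $\operatorname{int}\operatorname{dom}h\ne\emptyset$, and $\|\nabla h\|\to\infty$ as the boundary of $\operatorname{dom}h$ is approached from the interior. For such an $h$, and for a convex $R:\mathbb R^d\to\mathbb R$ with $p\in\partial R(y)$, put

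$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad D_R^p(x,y)=R(x)-R(y)-\langle p,x-y\rangle .$$

Both are nonnegative. If $h$ is $\sigma_h$-strongly convex, then $D_h(x,y)\ge\frac{\sigma_h}{2}\|x-y\|^2$.

The function $R$ is Lipschitz on bounded sets [15, Theorem 10.4]. Its conjugate satisfies $R^*(z)\ge\langle z,y\rangle-R(y)$ for all $y,z$, with equality when $z\in\partial R(y)$.

### 2.2. Model function and model approximation property

**Definition 2.1** (Model approximation property [6, 7]). A family of model functions $f(\cdot\,;y)$ for $f$ has the *model approximation property* (MAP) relative to $h$, with constant $L>0$, if

$$|f(x)-f(x;y)|\le LD_h(x,y)\qquad\text{for all }x,y\in\operatorname{int}\operatorname{dom}h. \tag{2}$$

In particular, $f(x;x)=f(x)$.

### 2.3. Kurdyka-Łojasiewicz property

**Definition 2.2** (KL function [9]). A proper lsc function $\Phi:\mathbb R^N\to(-\infty,+\infty]$ is a *KL function* if the following holds at each $s^*$ with $\partial\Phi(s^*)\neq\emptyset$. There are an open neighborhood $U$ of $s^*$, a number $\eta>0$, and a continuous concave $\varphi:[0,\eta)\to\mathbb R_+$ with $\varphi(0)=0$, of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that

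$$\varphi'\big(\Phi(u)-\Phi(s^*)\big)\operatorname{dist}(0,\partial\Phi(u))\ge1\qquad\text{whenever } u\in U,\quad 0<\Phi(u)-\Phi(s^*)<\eta .$$

Every proper lsc semi-algebraic function is a KL function [16]. We use this fact only in the remarks and examples.

## 3. Problem setting and ModelBI algorithm

We impose the following conditions on the data, the starting point $x^0$ and the parameters.

**Assumption 3.1.**

(i) $h$ is of Legendre type, $\sigma_h$-strongly convex, and $C^2$ on $\operatorname{int}\operatorname{dom}h$. Its Hessian is bounded on every bounded subset of $\operatorname{int}\operatorname{dom}h$.

(ii) $R:\mathbb R^d\to\mathbb R$ is convex.

(iii) $f$ is proper and lsc with $\operatorname{dom}f\supset\operatorname{dom}h$, the MAP holds with constant $L$, and $\{x:f(x)\le f(x^0)\}$ is bounded.

(iv) $0<\underline\delta\le\delta^k\le\bar\delta<1/L$ and $\mu^k\ge\mu>0$ for all $k$, and $\sum_k(\mu^k-\mu)<\infty$.

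Two comments relate these conditions to the original theorem.

- Each condition is among the hypotheses of [7, Theorem 4.6]. The remaining hypotheses there are not needed. In particular, we omit [7, Assumption 3.4], which requires $\operatorname{dist}(0,\partial_yf(x;y))\le c\|x-y\|$ on bounded sets.
- Condition (i) forces $\operatorname{dom}h=\mathbb R^d$, here as in [7]. Otherwise, take a segment from an interior point of $\operatorname{dom}h$ to a boundary point. The Hessian is bounded along it, hence so is $\nabla h$, contradicting the Legendre property. Thus $f$ is finite everywhere and (2) holds for all $x,y$.

**Algorithm 1** (ModelBI [7]). Start from $x^0$ and $p^0\in\partial R(x^0)$. For $k\ge0$, compute

$$x^{k+1}\in\operatorname*{argmin}_x\Big\{f(x;x^k)+\frac1{\delta^k}D_h(x,x^k)+\mu^kD_R^{p^k}(x,x^k)\Big\}, \tag{3}$$

$$p^{k+1}=p^k-\frac1{\delta^k\mu^k}\Big[\nabla h(x^{k+1})-\nabla h(x^k)+\delta^k\xi^{k+1}\Big]. \tag{4}$$

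Here $\xi^{k+1}\in\partial_xf(x^{k+1};x^k)$ comes from the optimality condition for (3), so that $p^{k+1}\in\partial R(x^{k+1})$ and the next Bregman distance is defined.

As in [7], the results concern any sequence generated in this way. Our proof of finite length uses only (3) and the inclusions $p^k\in\partial R(x^k)$.

## 4. Global convergence analysis

The surrogate of [7], built from those of [3, 4, 6], is

$$F(x,y,z)=f(x;y)+LD_h(x,y)+\mu\big(R(x)+R^*(z)-\langle z,x\rangle\big). \tag{5}$$

Set

$$s^k=(x^k,x^k,p^k),\qquad \varepsilon_k=\mu^k-\mu,\qquad a=\frac{\sigma_h}2\Big(\frac1{\bar\delta}-L\Big)>0 .$$

Since $p^k\in\partial R(x^k)$, we have $F(s^k)=f(x^k)$.

**Lemma 4.1** (Comparison inequality). *Under Assumption 3.1, the sequence $\{s^k\}$ is bounded, and there is $C>0$ such that, for every $k$,*

$$a\|x^{k+1}-x^k\|^2\le F(s^k)-F(s^{k+1}), \tag{6}$$

$$F(s^{k+1})\le F(s)+C\|s-s^k\|^2+\varepsilon_k^2\qquad\text{whenever }\|s-s^k\|\le1. \tag{7}$$

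*Proof.* Compare $x^{k+1}$ with an arbitrary $x$ in (3) and apply the MAP on both sides. By the strong convexity of $h$ and $D_R^{p^k}\ge0$,

$$f(x^{k+1})+a\|x^{k+1}-x^k\|^2\le f(x)+\Big(L+\frac1{\underline\delta}\Big)D_h(x,x^k)+(\mu+\varepsilon_k)D_R^{p^k}(x,x^k). \tag{8}$$

Taking $x=x^k$ gives (6), so the iterates stay in the bounded level set. Fix a ball containing all points within distance $1$ of the iterates. Choose $M$ such that, on this ball, $R$ is $M$-Lipschitz and $\|\nabla^2h\|\le M$. Then $\|p^k\|\le M$, so $\{s^k\}$ is bounded.

Now let $s=(x,y,z)$ and $t=\|s-s^k\|\le1$. The MAP and the inequality $R^*(z)\ge\langle z,x^k\rangle-R(x^k)$ give

$$F(s)\ge f(x)+\mu D_R^{p^k}(x,x^k)-\mu\langle z-p^k,x-x^k\rangle\ge f(x)+\mu D_R^{p^k}(x,x^k)-\mu t^2. \tag{9}$$

Moreover, $D_h(x,x^k)\le Mt^2$ and $\varepsilon_kD_R^{p^k}(x,x^k)\le2\varepsilon_kMt\le\varepsilon_k^2+M^2t^2$. Inserting these three estimates in (8) gives (7) with $C=\mu+(L+1/\underline\delta)M+M^2$. ∎

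The next lemma does not refer to the algorithm or to the form of $F$. Its covering step is the standard one from [9, Lemma 6]. Treating separately the steps that achieve a fixed relative decrease is familiar from rate estimates such as those in [17].

**Lemma 4.2** (Summability). *Let $F$ be any KL function, and let $\{s^k\}\subset\operatorname{dom}F$ be a bounded sequence with $\Delta_k:=F(s^k)-F(s^{k+1})\ge0$. Suppose that (7) holds for some $C>0$ and some summable sequence $\varepsilon_k\ge0$. Then $\sum_k\sqrt{\Delta_k}<\infty$.*

*Proof.* A proper lsc function is bounded below on bounded sets. After adding a constant to $F$, we may therefore assume that $r_k:=F(s^k)\downarrow0$.

Let $\Omega$ be the compact set of limit points of $\{s^k\}$, and let $s^*\in\Omega$. Lower semicontinuity gives $F(s^*)\le0$. Passing to the limit in (7) along a subsequence gives $0\le F(s)+C\|s-s^*\|^2$ for $\|s-s^*\|<1$. Hence $F(s^*)=0$, and $0\in\partial F(s^*)$ by (1). We can thus cover $\Omega$ by finitely many neighborhoods from Definition 2.2. Let $U$ be their union, $\eta$ the least of their constants, and $\varphi$ the sum of their concave functions. Then

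$$\varphi'(F(u))\operatorname{dist}(0,\partial F(u))\ge1\qquad\text{whenever }u\in U,\quad 0<F(u)<\eta. \tag{10}$$

We claim that, for all large $k$,

$$\sqrt{\Delta_k}\le\varepsilon_k+6\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big)+12\sqrt C\,\big(\varphi(r_k/2)-\varphi(r_{k+1}/2)\big). \tag{11}$$

The three terms on the right are nonnegative and summable, so the claim proves the lemma.

If $\Delta_k\le\varepsilon_k^2$, the first term suffices. If $r_k<8\Delta_k$, the second suffices, because

$$\Delta_k\le2\sqrt{r_k}\,\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big)\le6\sqrt{\Delta_k}\,\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big).$$

It remains to treat $\varepsilon_k^2<\Delta_k\le r_k/8$. Let $u$ minimize the lsc function $F+2C\|\cdot-s^k\|^2$ over the closed unit ball about $s^k$, and put $t=\|u-s^k\|$. By (7) and the minimality of $u$,

$$r_k-2\Delta_k-Ct^2\le F(u)\le r_k-2Ct^2 .$$

It follows that

$$Ct^2\le2\Delta_k\qquad\text{and}\qquad 0<r_k/2\le r_k-4\Delta_k\le F(u)\le r_k .$$

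Since $r_k$, $\Delta_k$ and $\operatorname{dist}(s^k,\Omega)$ tend to zero, we have $r_k<\eta$, $t<1$ and $u\in U$ once $k$ is large. By (1), $4C(s^k-u)\in\partial F(u)$, and this vector has norm $4Ct\le6\sqrt{C\Delta_k}$. As $\varphi'$ is nonincreasing, (10) gives $1\le6\sqrt{C\Delta_k}\,\varphi'(r_k/2)$. Multiplying by $\sqrt{\Delta_k}$ and using concavity,

$$\sqrt{\Delta_k}\le6\sqrt C\,\varphi'(r_k/2)\,\Delta_k\le12\sqrt C\,\big(\varphi(r_k/2)-\varphi(r_{k+1}/2)\big).$$

This proves (11). ∎

The two lemmas give the following statement, which contains [7, Theorem 4.6].

**Theorem 4.3** (Finite length property). *Let Assumption 3.1 hold, and let the surrogate (5) be a KL function. Then every sequence generated by ModelBI satisfies*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le\frac1{\sqrt a}\sum_{k=0}^\infty\sqrt{f(x^k)-f(x^{k+1})}<\infty .$$

*Proof.* The first inequality follows from (6). The second is Lemma 4.2, whose hypotheses hold by Lemma 4.1. ∎

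**Remark 1.** The subgradient bound in [7, Lemma 4.4] rests on writing $\partial F$ as a product of partial subdifferentials. Such a formula needs justification for nonsmooth functions, and Mukkamala et al. [6] impose regularity conditions on the model for this purpose. The question does not arise here, because every subgradient of $F$ that we use comes from (1).

**Remark 2.** If $f$ and $R$ are semi-algebraic, the conclusion of Theorem 4.3 holds without any hypothesis on $F$, and with the summability in Assumption 3.1(iv) weakened to $\nu:=\sup_k\mu^k<\infty$. Indeed,

$$G(x,y,z)=f(x)+\nu\big(R(x)+R^*(z)-\langle z,x\rangle\big)$$

is proper, lsc and semi-algebraic, hence a KL function. It satisfies $G(s^k)=f(x^k)$, and it satisfies (9) with $\nu$ in place of $\mu$. Bounding $\mu^k$ by $\nu$ in (8) gives (6) and (7) for $G$ with no error term, so Lemma 4.2 applies.

We now turn to the assertions of [7, Corollary 4.7]. The update (4) is used here for the first time.

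**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, $\{x^k\}$ converges to a point $x^*$, and for $n\ge1$,*

$$\min_{0\le k\le n}\|x^{k+1}-x^k\|^2\le\frac1n\cdot\frac{2\bar\delta}{\sigma_h(1-\bar\delta L)}\big(f(x^0)-f(x^*)\big). \tag{12}$$

*Moreover, $\frac1n\sum_{k=1}^n\xi^k\to0$. We have $0\in\partial f(x^*)$ if either*

(a) *$\{\xi^k\}$ converges to an element of $\partial f(x^*)$, or*

(b) *every model $f(\cdot\,;x^k)$ is convex.*

*Proof.* A sequence of finite length is Cauchy, so it has a limit $x^*$. Descent and lower semicontinuity give $f(x^k)\ge f(x^*)$ for all $k$. Summing (6) then yields (12).

By (4),

$$\xi^{k+1}=\mu(p^k-p^{k+1})+\varepsilon_k(p^k-p^{k+1})-\frac1{\delta^k}\big(\nabla h(x^{k+1})-\nabla h(x^k)\big).$$

The first term has bounded partial sums, and the other two tend to zero. Hence $\{\xi^k\}$ is bounded and its averages tend to zero. This settles case (a).

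In case (b), fix $x$. The MAP and convexity give

$$\begin{aligned}f(x)+LD_h(x,x^k)&\ge f(x^{k+1};x^k)+\langle\xi^{k+1},x-x^{k+1}\rangle\\&\ge f(x^*)-LD_h(x^{k+1},x^k)+\langle\xi^{k+1},x-x^{k+1}\rangle\\&=f(x^*)+\langle\xi^{k+1},x-x^*\rangle+o(1).\end{aligned}$$

Averaging over $0\le k<n$ and letting $n\to\infty$, we obtain $f(x)+LD_h(x,x^*)\ge f(x^*)$. So $x^*$ minimizes $f+LD_h(\cdot,x^*)$, and (1) gives $0\in\partial f(x^*)$. ∎

**Remark 3.** In [7, Corollary 4.7], criticality is stated without (a) or (b), although the argument there uses (a). With the limiting subdifferential, some extra condition is necessary. Take $d=1$ and

$$f(x)=f(x;y)=x^2-|x|,\qquad h(x)=\tfrac12x^2,\qquad R(x)=2|x|,$$

with $L=\mu=\mu^k=1$, $\delta^k=\frac12$ and $x^0=p^0=0$. The model does not depend on its center, and $F$ is lsc and semi-algebraic. All hypotheses of [7, Theorem 4.6] hold.

If $x^k=0$ and $p^k\in\{0,1\}$, the objective in (3) is $2x^2+|x|-p^kx$, whose only minimizer is $0$. Since $\partial f(0)=\{-1,1\}$, we may choose $\xi^k=(-1)^k$. Then $p^k$ alternates between $0$ and $1$, both of which lie in $\partial R(0)$. Thus $x^k\equiv0$, although $0\notin\partial f(0)$. The finite length theorem is unaffected by this example.

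## 5. Application to phase retrieval problems

Model A of [7] shows what remains to be checked in practice. Let $a_1,\dots,a_m$ span $\mathbb R^d$, let $b\in\mathbb R^m$, and take $h=\frac12\|\cdot\|^2$, $R=\|\cdot\|_1$ and

$$f(x)=\frac1m\sum_{i=1}^m\big|\langle a_i,x\rangle^2-b_i^2\big|,\qquad f(x;y)=\frac1m\sum_{i=1}^m\big|2\langle a_i,y\rangle\langle a_i,x\rangle-\langle a_i,y\rangle^2-b_i^2\big|.$$

The expressions inside the $i$th absolute values differ by $\langle a_i,x-y\rangle^2$, so the MAP holds with $L=\frac2m\sum_i\|a_i\|^2$, as in [7, Proposition 5.1]. The spanning condition makes $f$ coercive. The models are convex, and $F$ is lsc and semi-algebraic.

With parameters as in Assumption 3.1(iv), the exact ModelBI iterates therefore have finite length and converge to a critical point of $f$. By Remark 2, finite length persists for every bounded sequence of weights $\mu^k\ge\mu$.

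## 6. Conclusion

The finite length theorem of Yang et al. follows from comparing a ModelBI step with a proximal step on the surrogate. Along the points $(x^k,x^k,p^k)$ the surrogate equals the loss, so it needs no separate descent analysis. The subgradient required by the KL inequality comes from Fermat's rule at a proximal point. This removes the formula for $\partial F$, the assumption on the model's subgradients with respect to its center, and the recursion between consecutive step lengths.
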